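# Which adversaries make linear regression interpolate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is a form of robust regression, in which the loss is maximized over a set of disturbances of the design matrix. With $n$ samples and $m\ge n$ parameters, it is known to interpolate the data exactly for all radii below a positive threshold. We ask which other adversaries cause this abrupt transition, and make two contributions. First, we characterize the transition for every compact symmetric set of disturbances. This recovers the known thresholds and extends them to exchangeable adversaries, multiple outputs and equivariant models. Second, we study time series, where the adversary disturbs the input signal. There the transition can occur for a set of data of positive measure if and only if $m\ge n+\ell$, where $\ell$ counts the distinct differences between sampling times that are smaller than $m$. Consecutive samples therefore need $2n-1$ parameters, and irregular samples can need more than $n^2/4$. The selected filter has exactly zero autocorrelation at all these lags. For consecutive samples of white noise, the transition occurs with probability tending to one as $m$ grows.

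## 1 Introduction

Adversarial training fits a model to inputs that an adversary has disturbed. Ribeiro, Zachariah and Schön [1] made two observations about it in linear regression. The first is that it is an instance of robust regression, which minimizes

$$
R(\beta;\delta)=\max_{\Delta\in\mathcal S}\|y-(X+\delta\Delta)\beta\|_2 . \tag{1}
$$

Here $X\in\mathbb R^{n\times m}$, and adversarial training takes $\mathcal S$ to be the matrices whose rows have norm at most one. The second is that, if $X$ has full row rank, a minimum-norm interpolator solves the problem for all $\delta$ below a positive threshold. Ridge regression and lasso interpolate only in the limit.

We ask whether the second observation follows from the first. Is the abrupt transition a property of robust regression, or of that particular adversary?

Time series make the question concrete. The rows of $X$ are then overlapping windows of one signal, and an adversary who tampers with the signal cannot disturb them separately. We show that this changes both the number of parameters needed to interpolate and the interpolator that is selected.

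### 1.1 Setup

Let $\mathcal S\subset\mathbb R^{n\times m}$ be compact, with $\mathcal S=-\mathcal S$. We assume that the *gain*

$$
N(\beta)=\max_{\Delta\in\mathcal S}\|\Delta\beta\|_2
$$

is a norm. For $\beta\ne0$, a maximizer $\Delta$ is a *worst-case attack*, and the unit vector $u=\Delta\beta/N(\beta)$ is a *worst-case error*.

Let $K(\beta)$ be the convex hull of the pairs $(u,\Delta^\top u)$ over all worst-case attacks. By Danskin's theorem, its projection on the second component is $\partial N(\beta)$. Define the slice

$$
K(\beta,g)=\{u:(u,g)\in K(\beta)\}.
$$

Replacing $\Delta$ by $-\Delta$ changes the sign of $u$ and preserves $\Delta^\top u$. So slices are convex and symmetric. Moreover, if $g=\sum_k\pi_k\Delta_k^\top u_k$ for a mixture $\pi$ of worst-case attacks, then

$$
\sum_k\theta_k\pi_ku_k\in K(\beta,g)\qquad\text{whenever all }|\theta_k|\le1. \tag{2}
$$

Let $y\neq0$ lie in the range of $X$, and let $\hat\beta$ minimize $N$ subject to $X\beta=y$. A *dual solution* is a vector $\alpha$ with $X^\top\alpha\in\partial N(\hat\beta)$. An interpolator has minimum gain exactly when such a vector exists.

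**Lemma 1 (Threshold).** *Let*

$$
\bar\delta=\sup\{\delta\ge0:\ \delta\alpha\in K(\hat\beta,X^\top\alpha)\text{ for some dual solution }\alpha\}.
$$

*For $0<\delta<\bar\delta$, the minimizers of (1) are the minimum-gain interpolators. For $\delta>\bar\delta$, no minimizer interpolates. For every $\delta$ and every dual solution $\alpha$, each minimizer satisfies $\|y-X\beta\|_2\le2\delta^2N(\hat\beta)\|\alpha\|_2$.*

The transition is thus abrupt when $\bar\delta>0$. Otherwise interpolation occurs only in the limit, as in ridge regression. We set $\bar\delta=0$ when no interpolator exists. "Almost every" refers to Lebesgue measure.

### 1.2 Summary of the contributions

**C-1.** We *characterize the abrupt transition for all symmetric adversaries.*

Call a linear space $\mathcal L\subset\mathbb R^{n\times m}$ *transitive* if $X\mapsto X^\top\alpha$ maps it onto $\mathbb R^m$ for every $\alpha\neq0$. The space of all matrices is transitive, and so are the time-series designs below.

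**Theorem 2.** *Let $\mathcal L$ be transitive. For almost every $(X,y)\in\mathcal L\times\mathbb R^n$, we have $\bar\delta>0$ if and only if $K(\hat\beta,X^\top\alpha)$ spans $\mathbb R^n$ for some dual solution $\alpha$. In particular, for such data, $\bar\delta>0$ requires $n$ linearly independent worst-case errors at $\hat\beta$.*

In adversarial training, these errors come from flipping the sign of each row. Against an adversary without such symmetry, the model must spend parameters to make several attacks equally harmful.

**C-2.** We *determine exactly how many parameters this takes for time series.*

Outputs are observed at a set $\mathcal T$ of $n\ge2$ integer times. They are predicted by a filter with $m$ taps,

$$
(X(x)\beta)_t=\sum_{j=0}^{m-1}x_{t-j}\beta_j,\qquad t\in\mathcal T,
$$

where $x$ collects the signal values that appear in these sums. The adversary adds a signal of bounded energy, so that

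$$
\mathcal S=\{X(e):\|e\|_2\le1\}.
$$

Define the set of lags and the autocorrelations by

$$
\Lambda=\{t-t':t,t'\in\mathcal T,\ 0<t-t'<m\},\qquad \ell=|\Lambda|,\qquad c_k(\beta)=\sum_j\beta_j\beta_{j+k},
$$

with $\beta$ extended by zeros. We call $\beta$ *white* if $c_k(\beta)=0$ for all $k\in\Lambda$.

**Theorem 3.** *For the time-series adversary, the following hold.*

1. *For almost every $(x,y)$, if $\bar\delta>0$ then $\hat\beta$ is white.*
2. *If $m<n+\ell$, then $\bar\delta=0$ for almost every $(x,y)$. If $m\ge n+\ell$, then $\bar\delta>0$ on a nonempty open set of data.*
3. *Let $\mathcal T=\{0,\dots,n-1\}$, and let the $x_s$ be independent standard Gaussians. For almost every $y\in\mathbb R^n$ there is $c>0$ such that*
$$
\mathbb P\big(\hat\beta\text{ is white and }\bar\delta\ge c\sqrt m\big)\to1\qquad\text{as }m\to\infty.
$$

For consecutive samples, the condition in part 2 is $m\ge2n-1$. When $n\le m\le2n-2$, almost all data can be interpolated, yet robust regression does not interpolate them at any positive radius. In part 3, the signal has norm about $\sqrt m$, so interpolation survives an attack with a fixed fraction of the signal's energy.

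### 1.3 Related work

**Interpolation thresholds.** Thresholds for unstructured matrix-norm balls go back to El Ghaoui and Lebret [4] and Chandrasekaran et al. [5]. For adversarial training, the transition was identified in [1], and Ribeiro, Zachariah, Bach and Schön [2] found its exact location. The most general result we know is that of Stefansson, Vävinggren and Ribeiro [3], for Wasserstein balls of order $p\in[2,\infty]$. In all these cases full row rank suffices. Section 2.1 recovers the formulas of [2, 3].

**Structured disturbances.** El Ghaoui and Lebret [4] also introduced structured robust least squares, including Toeplitz disturbances, and solved it by semidefinite programming. Equivalences between robust and penalized regression are studied in [6, 7]. We know of no earlier analysis of exact interpolation for the time-series adversary.

**Techniques.** Lemma 1 extends the subgradient argument of [2] and is in the spirit of exact regularization [8]. The proximal parametrization in the proof of Theorem 2 follows Drusvyatskiy and Lewis [9]. It is well known that minimizing a largest eigenvalue tends to make it multiple [10]; Theorem 3 concerns when all eigenvalues coincide. Functionals like (7) below appear in spectrum approximation in the Hellinger distance [11].

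## 2 Robust regression and interpolation

We first give two kinds of symmetry that guarantee the transition. We then show that it is absent for a generic finite adversary unless there are enough parameters. Write $S_k(v)$ for the sum of the $k$ largest absolute entries of $v$.

**Proposition 4.** *Suppose that $\mathcal S$ is invariant under permutations of the rows.*

1. *If every worst-case error at $\hat\beta$ is nonconstant and has nonzero sum, then $\bar\delta>0$.*
2. *If $\mathcal S$ is also invariant under sign changes of single rows, then $1/(a\sqrt n)\le\bar\delta\le1/a$, where $a$ is the least Euclidean norm of a dual solution.*
3. *If, in case 2, all worst-case errors are signed permutations of one vector $v$, then*
$$
\bar\delta=\sup_{\alpha\text{ dual}}\ \min_{1\le k\le n}\frac{S_k(v)}{S_k(\alpha)}. \tag{3}
$$

Next consider $n_0$ samples with vector outputs, and the problem

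$$
\min_{W\in\mathcal W}\ \sum_{i=1}^{n_0}\max_{\|e_i\|_2\le\delta}\|y_i-W(x_i+e_i)\|_2^2, \tag{4}
$$

where $\mathcal W$ is a linear space of matrices. Stacking the outputs gives the square of (1), with $N(W)=\sqrt{n_0}\,\|W\|_{\rm op}$.

**Proposition 5.** *Let $\mathcal W$ consist of all equivariant linear maps between two orthogonal representations of a finite group. If some $W\in\mathcal W$ fits the data, then $\bar\delta>0$.*

The trivial group gives multi-output regression. Cyclic groups give periodic convolutions with full-length filters and any number of channels. Thus weight sharing alone does not cause the effect in Theorem 3.

**Proposition 6.** *Let $m<2n-1$ and $Jn\ge m$. For almost every $(\Delta_1,\dots,\Delta_J)$, the set $\mathcal S=\{\pm\Delta_1,\dots,\pm\Delta_J\}$ has $\bar\delta=0$ for almost every $(X,y)$.*

### 2.1 Examples

Let $t_i$ be the norm of row $i$ of $\Delta$, and let $\|\cdot\|_*$ be the dual norm. Let $\alpha^0$ be the dual solution for minimum-$\|\cdot\|_*$ interpolation, assumed unique for simplicity.

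| Adversary | Worst-case errors | $1/\bar\delta$ |
|---|---|---|
| All $t_i\le1$ [2] | Normalized sign vectors | $n\lVert\alpha^0\rVert_\infty$ |
| $\sum t_i^p\le n$, $p>2$ [3] | Normalized sign vectors | $n\lVert\alpha^0\rVert_\infty$ |
| $\sum t_i^2\le n$ [3] | All unit vectors | $\sqrt n\lVert\alpha^0\rVert_2$ |
| All $t_i\le1$, at most $s$ nonzero | Normalized sign vectors on $s$ entries | $\max\{s\lVert\alpha^0\rVert_\infty,\lVert\alpha^0\rVert_1\}$ |

The gain is $\sqrt n\|\beta\|_*$ in the first three rows and $\sqrt s\|\beta\|_*$ in the last. In the third row, rank-one attacks show that each nonempty slice is the unit ball. The other rows follow from (3). The worst-case errors explain why the threshold in [3] is constant for $p>2$ and jumps at $p=2$.

A universal perturbation [13] adds the same vector to every row. Its worst-case errors are constant vectors. By Theorem 2, it gives $\bar\delta=0$ for almost all data when $n\ge2$, however large $m$ is.

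### 2.2 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* On interpolators, $R=\delta N$. So for $\delta>0$, some interpolator minimizes $R$ if and only if $\hat\beta$ does. Danskin's theorem gives

$$
\partial R(\hat\beta;\delta)=\{X^\top u+\delta g:(u,g)\in K(\hat\beta)\}.
$$

Put $\alpha=-u/\delta$ and use the symmetry of the slices. This set then contains zero exactly when $\delta\alpha\in K(\hat\beta,X^\top\alpha)$ for some dual solution. The claim for $\delta>\bar\delta$ follows.

For $0<\delta<\bar\delta$, choose $\delta'>\delta$ at which $\hat\beta$ is optimal. There are worst-case attacks and weights $\pi_k>0$, summing to one, with

$$
\sum_k\pi_k(X+\delta'\Delta_k)^\top u_k=0 .
$$

Define

$$
Q(\beta)=\sum_k\sum_{\pm}\frac{\pi_k}{2}\Big(1\pm\frac{\delta}{\delta'}\Big)\|(X\pm\delta\Delta_k)\beta-y\|_2^2 .
$$

Then $Q\le R(\cdot\,;\delta)^2$, with equality at $\hat\beta$, and $\nabla Q(\hat\beta)=0$. Hence $\hat\beta$ minimizes $R$, and every minimizer $\beta$ of $R$ also minimizes $Q$. This forces $(X\pm\delta\Delta_1)(\beta-\hat\beta)=0$ for both signs, so $X\beta=y$.

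Finally, let $\beta$ be a minimizer at any radius and put $r=X\beta-y$. Averaging over $\pm\Delta$ and using the convexity of $N^2$,

$$
\delta^2N(\hat\beta)^2\ge R(\beta;\delta)^2\ge\|r\|_2^2+\delta^2N(\beta)^2\ge\|r\|_2^2+\delta^2N(\hat\beta)^2+2\delta^2N(\hat\beta)\alpha^\top r .
$$

The residual bound follows. ∎

*Proof of Theorem 2.* A symmetric convex set that spans $\mathbb R^n$ contains a ball around zero. This proves sufficiency.

For necessity, we parametrize the data by the solution. For $z\in\mathbb R^m$, let $\beta(z)=\operatorname{prox}_N(z)$ and $g(z)=z-\beta(z)$. Both maps are Lipschitz, and every pair with $g\in\partial N(\beta)$ arises from $z=\beta+g$.

Fix a basis of $\mathcal L$ and let $d=\dim\mathcal L$. For each $\alpha\ne0$, the matrix of $X\mapsto X^\top\alpha$ has an invertible $m\times m$ submatrix. So finitely many open sets cover $\mathbb R^n\setminus\{0\}$, on each of which a fixed submatrix is invertible. On such a set, the solutions of $X^\top\alpha=g$ are a smooth function $X(\alpha,g,\xi)$ of $\alpha$, $g$ and the remaining coordinates $\xi\in\mathbb R^{d-m}$. The map

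$$
\Theta(z,\alpha,\xi)=(X,X\beta(z)),\qquad X=X(\alpha,g(z),\xi),
$$

is locally Lipschitz between spaces of the same dimension $d+n$. It therefore maps null sets to null sets.

Let $E$ be the set of $(z,\alpha,\xi)$ such that $\beta(z)\ne0$ and

$$
\alpha\in\operatorname{span}K(\beta(z),g(z))\ne\mathbb R^n .
$$

By compactness of $\mathcal S$, the graph of $K$ over $\beta\neq0$ is $\sigma$-compact. Hence $E$ is a difference of two $\sigma$-compact sets and is measurable. For fixed $(z,\xi)$, it confines $\alpha$ to a proper subspace, so $E$ is null by Fubini's theorem.

If $\bar\delta>0$ and no dual solution has a spanning slice, then $(X,y)$ lies in one of the finitely many null sets $\Theta(E)$. The last claim holds because each slice lies in the convex hull of the worst-case errors. ∎

### 2.3 Proofs of Propositions 4–6

*Proof of Proposition 4.* Let $\alpha$ be a dual solution and write $g=X^\top\alpha=\sum_k\pi_k\Delta_k^\top u_k$ with $\pi_k>0$. Let $\Gamma$ be the group generated by $-I$ and the assumed symmetries. For $P\in\Gamma$, the attack $P\Delta_k$ is worst-case and gives the pair $(Pu_k,\Delta_k^\top u_k)$. Hence

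$$
\sum_k\pi_k\operatorname{conv}(\Gamma u_k)\ \subset\ K(\hat\beta,g)\ \subset\ \operatorname{conv}\{\text{worst-case errors}\}. \tag{5}
$$

Differences of permutations of a nonconstant vector span the vectors with zero sum. If its own sum is nonzero, its permutations span $\mathbb R^n$. This proves part 1.

The convex hull of the signed permutations of $u$ is $\{b:S_k(b)\le S_k(u)\text{ for all }k\}$ [12, Chapter 4]. A unit vector has $S_k(u)\ge\sqrt{k/n}$, while $S_k(b)\le\sqrt k\|b\|_2$. By (5), the slice thus lies between the balls of radii $n^{-1/2}$ and $1$, which proves part 2. In part 3, the two ends of (5) coincide. ∎

*Proof of Proposition 5.* The orthogonal projection $\Pi$ onto $\mathcal W$ is averaging over the group, so it does not increase the nuclear norm. For a dual solution $(\alpha_i)$, put

$$
g=\Pi\Big(\sum_i\alpha_ix_i^\top\Big)\in\partial N(\hat W)=\sqrt{n_0}\,\Pi\big(\partial\|\hat W\|_{\rm op}\big).
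$$

Its nuclear norm is at most $\sqrt{n_0}$, and $\langle g,\hat W\rangle=\sqrt{n_0}\|\hat W\|_{\rm op}$. Its singular value decomposition therefore has the form

$$
g=\sqrt{n_0}\sum_k\pi_ku_kv_k^\top,\qquad \pi_k>0,\quad\sum_k\pi_k=1,\quad \hat Wv_k=\|\hat W\|_{\rm op}u_k .
$$

For any signs $s_i$, the attack $e_i=s_iv_k$ is worst-case. It has error $(s_iu_k)_i/\sqrt{n_0}$ and second component $\sqrt{n_0}\,\Pi(u_kv_k^\top)$. By (2), the span of $K(\hat W,g)$ contains $U^{n_0}$, where $U$ is the range of $g$.

Since $g$ is equivariant, the orthogonal projection $P$ onto $U$ commutes with the group. Thus $\Pi(\sum_iP\alpha_ix_i^\top)=Pg=g$. So $(P\alpha_i)$ is a dual solution in the span of its own slice, and $\bar\delta>0$. ∎

*Proof of Proposition 6.* Spanning errors require $n$ of the numbers $\|\Delta_j\beta\|_2^2$ to be equal and positive. These $n-1$ equations have independent gradients with respect to the $\Delta_j$. By the parametric form of Sard's theorem, for almost every choice of attacks they confine $\beta$ to finitely many manifolds of dimension at most $m-n+1<n$. Their image under any $X$ is null. Now apply Theorem 2. ∎

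## 3 Overparameterized time-series models

Define the matrix $B_\beta$ by $B_\beta e=X(e)\beta$. Its rows are shifted copies of the reversed filter, so

$$
C(\beta):=B_\beta B_\beta^\top=[c_{t-t'}(\beta)]_{t,t'\in\mathcal T},\qquad N(\beta)^2=\lambda_{\max}(C(\beta)).
$$

The worst-case errors are the unit top eigenvectors of $C(\beta)$. They span $\mathbb R^n$ exactly when $\beta$ is white.

For nonzero $u$ and $\beta$, the vector $B_\beta^\top u$ is nonzero, because it lists the coefficients of $(\sum_tu_tz^t)(\sum_j\beta_jz^{-j})$. Since $u^\top X(e)\beta=e^\top B_\beta^\top u$, the designs $X(x)$ form a transitive space. It also follows that $N^2$ is a maximum of positive definite quadratic forms, so $\hat\beta$ is unique.

For $\mu\in\mathbb R^\Lambda$, let $H(\mu)$ be the symmetric Toeplitz matrix with

$$
\beta^\top H(\mu)\beta=c_0(\beta)+2\sum_{k\in\Lambda}\mu_kc_k(\beta).
$$

A symmetric $n\times n$ matrix $M$ *represents* $\mu$ if $\operatorname{tr}M=1$ and $\mu_k=\sum_{t-t'=k}M_{tt'}$ for $k\in\Lambda$. In that case $\operatorname{tr}(MC(\beta))=\beta^\top H(\mu)\beta$.

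The positive statements of Theorem 3 rest on a certificate and two ways of constructing it.

**Lemma 7.** *Let $\beta$ be a white interpolator. Suppose that $H(\mu)\beta=X^\top a$, where $\mu$ is represented by some $M\succ0$. Then $\beta=\hat\beta$ and*

$$
\bar\delta\ge\lambda_{\min}(M)\,\|\beta\|_2/\|a\|_2 .
$$

**Proposition 8.** *If $m\ge n+\ell$, the hypotheses of Lemma 7 can be met on a nonempty open set of data.*

**Proposition 9.** *In the setting of Theorem 3, part 3, for almost every $y$ there is $\epsilon>0$ with the following property. With probability tending to one, the hypotheses of Lemma 7 can be met with $\lambda_{\min}(M)\ge\epsilon/n$ and $\|a\|_2\le2n\|\beta\|_2/\sqrt m$.*

*Proof of Theorem 3.* Part 1 follows from Theorem 2 and the description of the worst-case errors.

For part 2, note that $\beta\mapsto(c_0,\dots,c_{m-1})$ is finite-to-one. Indeed, a nonzero polynomial $b(z)=\sum_j\beta_jz^j$ divides $z^{m-1}b(z)b(1/z)$, whose coefficients are the $c_k$. This product has finitely many monic divisors, and $c_0$ fixes the scale of $b$ up to sign.

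The white filters thus form an algebraic set that a finite-to-one polynomial map sends into a subspace of dimension $m-\ell$. Its dimension is at most $m-\ell$. If $m-\ell<n$, its image under any $X$ is null in $\mathbb R^n$. By part 1, $\bar\delta=0$ for almost all data.

The rest of part 2 follows from Proposition 8 and Lemma 7. Part 3 follows from Proposition 9 and Lemma 7, with $c=\epsilon/(2n^2)$. ∎

### 3.1 Examples

**Sampling patterns.** The condition $m\ge n+\ell$ says that at least $n-1$ of the integers $1,\dots,m-1$ are not differences of sampling times.

| Sampling times | Least $m$ |
|---|---|
| Equally spaced with step $q\ge2$ | $n+\lfloor(n-2)/(q-1)\rfloor$ |
| Consecutive | $2n-1$ |
| $\{1,\dots,k\}\cup\{k+1,2(k+1),\dots,k(k+1)\}$, with $n=2k$ | $n^2/4+3n/2-1$ |

The last pattern is the nested array of [14]. Its positive differences are exactly $1,\dots,k(k+1)-1$.

**A tap that sees no data.** Let $\mathcal T=\{0,1\}$ and let $x$ be a unit impulse at time zero, so that $X\beta=(\beta_0,\beta_1)$. Suppose that $0<2y_0<y_1$.

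For $m=2$, the only interpolator is $\hat\beta=y$. Its worst-case errors are $\pm(1,1)/\sqrt2$, while the dual solution is proportional to $(2y_0+y_1,\ y_0+2y_1)$. Hence $\bar\delta=0$.

For $m=3$, the filter $\beta=(y_0,y_1,-y_0)$ is white. With $\mu=y_0/y_1$,

$$
H(\mu)\beta=(2y_0,y_1,0),\qquad M=\begin{pmatrix}1/2&\mu\\ \mu&1/2\end{pmatrix}\succ0,
$$

so Lemma 7 gives $\bar\delta>0$. The third tap multiplies only zeros in the data, yet it makes robust regression interpolate. The minimum $\ell_2$-norm interpolator would set it to zero.

### 3.2 Proofs of Lemma 7 and Proposition 8

*Proof of Lemma 7.* Since $\beta$ is white, $N(\beta)=\|\beta\|_2$. Every unit vector $u$ is a worst-case error, produced by $e=B_\beta^\top u/\|\beta\|_2$. For any $v$,

$$
v^\top X(e)^\top u=u^\top B_vB_\beta^\top u/\|\beta\|_2 .
$$

So $X(e)^\top u$ is the gradient of $u^\top C(\cdot)u$ at $\beta$, divided by $2\|\beta\|_2$.

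Take an eigendecomposition $M=\sum_k\pi_ku_ku_k^\top$ and mix the corresponding attacks with weights $\pi_k$. This gives the subgradient

$$
g=H(\mu)\beta/\|\beta\|_2=X^\top\alpha,\qquad\alpha=a/\|\beta\|_2 .
$$

Thus $\beta$ has minimum gain. By (2), the slice $K(\beta,g)$ contains the ball of radius $\lambda_{\min}(M)$, which gives the bound. ∎

*Proof of Proposition 8.* Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis. The filter $\mathbf e_0$ is white, and $\nabla c_k(\mathbf e_0)=\mathbf e_k$ for $k\in\Lambda$. We first construct a design $X^0$ whose row space contains $\mathbf e_0$ and whose columns outside $\Lambda$ have rank $n$.

Since $m\ge n+\ell$, there are distinct $j_1,\dots,j_{n-1}\in\{1,\dots,m-1\}\setminus\Lambda$. Choose distinct positive numbers $z_1,\dots,z_{n-1}$ and let $h_s=\sum_rz_r^s$. Then

$$
X(h)=PV,\qquad P_{tr}=z_r^t,\quad V_{rj}=z_r^{-j}.
$$

By Descartes' rule of signs, every square submatrix of $P$ or $V$ is invertible.

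Choose $a^0\neq0$ with $P^\top a^0=0$. By transitivity there is $x'$ with $X(x')^\top a^0=\mathbf e_0$. Put $X^0=X(x'+\kappa h)$, so that $(X^0)^\top a^0=\mathbf e_0$ for all $\kappa$. With $P^+$ a left inverse of $P$, the row space of $X^0$ also contains the rows of

$$
P^+X^0/\kappa=V+O(1/\kappa).
$$

The rows of $V$ and $\mathbf e_0$ are independent on the columns $0,j_1,\dots,j_{n-1}$. So $X^0$ has the required rank for large $\kappa$.

Now consider the equations

$$
H(\mu)\beta=X^\top a,\qquad c_k(\beta)=0\quad(k\in\Lambda),\qquad X\beta=y
$$

in the unknowns $(\beta,\mu,a)$. For the data $(X^0,X^0\mathbf e_0)$, they are solved by $(\mathbf e_0,0,a^0)$. Up to signs of columns, the Jacobian there is

$$
\begin{pmatrix}I&G^\top\\G&0\end{pmatrix},
$$

where $G$ stacks the vectors $\mathbf e_k$, $k\in\Lambda$, and the rows of $X^0$. By construction $G$ has full row rank, so the Jacobian is invertible.

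The implicit function theorem gives a solution with small $\mu$ for all nearby data. Every small $\mu$ is represented by a matrix close to $I/n$, which is positive definite. ∎

### 3.3 Proof of Proposition 9

We obtain $\mu$ by maximizing a concave function. The main step is to show that the maximum is not on the boundary.

Let $m\ge n$. Write $z=e^{i\omega}$, and let $\int$ denote the average over $\omega\in[0,2\pi]$. Identify $\mu$ with

$$
w(\omega)=1+2\sum_{k=1}^{n-1}\mu_k\cos k\omega .
$$

Then $H(\mu)=T_m(w)$, the $m\times m$ Toeplitz matrix with symbol $w$. The nonnegative $w$ of this form make up a compact convex set $\mathcal P$, whose interior consists of the strictly positive ones.

Let $\mathcal F_y$ be the set of $f\in L^2$ with real Fourier coefficients whose coefficient of $z^t$ is $y_t$ for $0\le t<n$. Define

$$
\Psi(w)=\inf_{f\in\mathcal F_y}\int w|f|^2,\qquad w\in\mathcal P .
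$$

This function is concave and upper semicontinuous. For $w>0$, the minimizing $f$ is a polynomial of degree less than $n$ divided by $w$, which gives

$$
\Psi(w)=y^\top T_n(1/w)^{-1}y . \tag{6}
$$

**Step 1: for almost every $y$, every maximizer of $\Psi$ is strictly positive.**

Let $y\ne0$. The function $f\mapsto\max_{w\in\mathcal P}\int w|f|^2$ is convex, continuous and at least $\int|f|^2$. It therefore attains its minimum $\lambda>0$ on $\mathcal F_y$ at some $f$. Since $\mathcal P$ is compact, the minimax theorem gives $\lambda=\max\Psi$.

Hence $(f,w)$ is a saddle point for every maximizer $w$ of $\Psi$. This has two consequences.

* (a) The product $wf$ is a nonzero real polynomial $A(z)$ of degree at most $n-1$.
* (b) We have $\int w'(\lambda-|f|^2)\ge0$ for all nonnegative cosine polynomials $w'$ of degree at most $n-1$, with equality at $w$.

Suppose that $w$ has a zero. Its zeros on the unit circle have even multiplicity and are closed under conjugation. So $w=|q|^2w_1$, where $q$ is a monic real polynomial of degree $k\ge1$ with all roots on the circle, and $w_1>0$ is a cosine polynomial of degree at most $n-1-k$.

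Since $f=A/w$ is square integrable, it has no pole on the circle, and $q^2$ divides $A$. Also $|q|^2=\pm z^{-k}q^2$ on the circle. Therefore

$$
f=z^kA_1/w_1
$$

for a nonzero real polynomial $A_1$ of degree at most $n-1-2k$.

Apply (b) to $w'=|q|^2(w_1\pm\eta v)$, where $v$ is any cosine polynomial of degree at most $n-1-k$ and $\eta$ is small. This gives $\int|q|^2v(\lambda-|f|^2)=0$. Equivalently, $w_2=\sqrt\lambda\,w_1$ is a critical point of

$$
w_2\longmapsto\int|q|^2\Big(\frac{|A_1|^2}{w_2}+w_2\Big) \tag{7}
$$

on the open convex set of positive cosine polynomials of degree at most $n-1-k$.

The Hessian of (7) is the form $v\mapsto2\int|q|^2|A_1|^2v^2/w_2^3$. It is positive definite for every monic real $q$ and every $A_1\ne0$, whether or not the roots of $q$ lie on the circle. So the critical point is unique when it exists. By the implicit function theorem, it exists for an open set of pairs $(q,A_1)$ and depends smoothly on them. The same is then true of

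$$
\sqrt\lambda=\int|q|^2w_2,\qquad f=\sqrt\lambda\,z^kA_1/w_2,
$$

and of $y$, which consists of Fourier coefficients of $f$.

The pair $(q,A_1)$ has $k+(n-2k)=n-k<n$ real parameters. Thus $y$ lies in a null set. There are finitely many values of $k$, which completes the step.

Fix $y$ outside these null sets. The maximizers of $\Psi$ form a compact set, so there is $\epsilon>0$ such that all of them satisfy $\min w>\epsilon$. Let $\mathcal P_\epsilon=\{w\in\mathcal P:\min w\ge\epsilon\}$. The maximum of $\Psi$ on the boundary of $\mathcal P_\epsilon$ is strictly below its maximum on $\mathcal P_\epsilon$.

**Step 2: convergence of the finite problem.**

Fix $w>0$. Since $T_m(w)$ is banded, $T_m(w)T_m(1/w)-I$ has at most $2n$ nonzero rows. Hence $T_m(w)^{-1}-T_m(1/w)$ has rank at most $2n$ and operator norm at most $2/\min w$. Its sum along any diagonal is bounded by its nuclear norm, and so is bounded in $m$.

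It follows that the expectation of $XT_m(w)^{-1}X^\top/m$ tends to $T_n(1/w)$. Each entry is a Gaussian quadratic form with variance $O(1/m)$. Therefore

$$
XT_m(w)^{-1}X^\top/m\to T_n(1/w)\quad\text{in probability}. \tag{8}
$$

Taking $w=1$ shows that $\sigma_{\min}(X)\ge\sqrt m/2$ with probability tending to one. On this event, define the concave function

$$
\Psi_m(w)=m\min_{X\beta=y}\beta^\top T_m(w)\beta=y^\top\big(XT_m(w)^{-1}X^\top/m\big)^{-1}y ,
$$

and set $\Psi_m=0$ otherwise. By (6) and (8), $\Psi_m(w)\to\Psi(w)$ in probability for each $w>0$.

Random concave functions that converge pointwise in probability on an open convex set converge uniformly in probability on compact subsets [15]. So, with probability tending to one, $\Psi_m$ attains its maximum over $\mathcal P_\epsilon$ at an interior point $w$.

**Step 3: the certificate.**

Let $\beta$ attain the minimum that defines $\Psi_m(w)$. Then $X\beta=y$ and $T_m(w)\beta=X^\top a$ for some $a$. Since $w$ is an interior maximum,

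$$
0=\partial\Psi_m/\partial\mu_k=2m\,c_k(\beta),\qquad k=1,\dots,n-1 .
$$

So $\beta$ is white.

By the Fejér–Riesz theorem, $w-\epsilon=|\sum_{t=0}^{n-1}p_tz^t|^2$ for a real vector $p$ with $\|p\|_2^2=1-\epsilon$. The matrix $M=pp^\top+(\epsilon/n)I$ represents $\mu$ and has $\lambda_{\min}(M)\ge\epsilon/n$. The factorization also gives $w\le n$. Hence

$$
\|a\|_2\le\frac{n\|\beta\|_2}{\sigma_{\min}(X)}\le\frac{2n\|\beta\|_2}{\sqrt m}. \qquad ∎
$$

## 4 Conclusion

For almost all data in a transitive family, robust regression interpolates at a positive radius only if the worst-case errors span the sample space. A sample-wise adversary supplies such errors through its symmetry. Against an adversary that disturbs a time series, the filter must create them by cancelling its own autocorrelations, at the cost of one parameter for each lag.

Part 3 of Theorem 3 keeps $n$ fixed and assumes consecutive samples. It leaves open how fast $m$ must grow with $n$ for the transition to become likely, and for which other sampling patterns its probability tends to one. The number of parameters needed when the disturbance of the signal is bounded in amplitude is also open.
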